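# Minimax Quadratic Estimation Without Periodicity or Equal Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $\int (f^{(k)})^2$ from samples in Gaussian noise of known variances, over an ellipsoid of functions with $m$ derivatives, for integers $1\le k<m$. Donoho and Nussbaum found the asymptotic minimax risk among quadratic estimates for periodic $f$, equispaced samples and $m\le 2k$. We find it when any subset of the $m$ periodicity conditions is dropped, provided the functional stays bounded on the class. The design need only approach, at a mild rate, a density that is bounded above and below and continuous at the endpoints. For $m\le2k$, the formula of Donoho and Nussbaum survives, with an explicit design factor, exactly when the conditions of orders $2k-m,\dots,m-1$ are kept. Otherwise the rate is slower, and we give the new rate and its exact constant. In every case, arbitrary measurable estimates gain at most a factor $5/4$ asymptotically.

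**Key Words and Phrases.** Integrated Squared Derivative. Boundary Effects. Nonuniform Design. Smoothing Splines. Hardest Subproblems.

## 1 Introduction

Let the data be
$$v_i=f(t_i)+z_i,\qquad i=1,\dots,n,$$
with $t_i\in[-\pi,\pi]$ and independent errors $z_i\sim N(0,\sigma_i^2)$ of known variances. Fix integers $1\le k<m$. The quantity to be estimated is $Q(f)=\int_{-\pi}^{\pi}(f^{(k)})^2$, and the prior information is a bound on $J(f)=\int_{-\pi}^{\pi}(f^{(m)})^2$.

Donoho and Nussbaum (1990) treated equispaced $t_i$, equal variances $\sigma^2$, and the class of $f$ with $J(f)\le1$ for which all the jumps
$$\Delta_lf=f^{(l)}(\pi)-f^{(l)}(-\pi),\qquad l=0,\dots,m-1,$$
vanish. Let $\mathcal Q_n$ be the set of estimates $c+\sum q_{ij}v_iv_j$. They proved that for $m\le2k$ the minimax mean squared error over $\mathcal Q_n$ is asymptotic to $A(k,m)\sigma^{4r}n^{-2r}$, where
$$r=\frac{4m-4k}{4m+1},\qquad A(k,m)=(2\pi)^{2r}2^{3r-2}(1-r)^{-1}r^r(2k+2m+1)^{-r}.$$
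They also showed that no estimate has a better rate. Periodicity and equal spacing let them diagonalize the functional, the constraint and the noise together. We remove both assumptions.

*The design.* Fix $\sigma>0$ and put $\epsilon^2=2\pi\sigma^2/n$. We assume that
$$\sup_t\Big|\epsilon^2\sum_{t_i\le t}\sigma_i^{-2}-\int_{-\pi}^tg\Big|=o(n^{-1/(2m)}),\tag{1}$$
where $g$ is measurable, bounded away from $0$ and $\infty$, and continuous at $\pm\pi$. When $\sigma_i=\sigma$, equispaced points satisfy (1) with $g=1$. So does almost every i.i.d. design with density $g/2\pi$, for the corresponding $g$.

*The class.* Let $Z\subset\{0,\dots,m-1\}$ be the set of dropped conditions, and put
$$V=\{f\in H^m[-\pi,\pi]:\Delta_lf=0\text{ for }l\notin Z\},\qquad \mathcal F=\{f\in V:J(f)+S(f)\le1\}.$$
Here $S$ is a nonnegative quadratic form with $S(f)\le C\|f\|^2_{C^{m-1}}$, such as $0$ or $\int f^2$. We assume that $Q$ is bounded on $\mathcal F$; otherwise the minimax risk is infinite (Section 8.7). Write $R_Q^*(n)$ and $R^*(n)$ for the minimax mean squared errors on $\mathcal F$ among estimates in $\mathcal Q_n$ and among all measurable estimates.

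Call the orders $k+a$ and $k-1-a$, for $0\le a<\min(k,m-k)$, *critical*. When $m\le2k$ these are $2k-m,\dots,m-1$. Define
$$c_j=\prod_{l=1}^j\cot\frac{l\pi}{2m},\qquad P_{jl}=\frac{c_jc_l}{\sin\frac{(j+l+1)\pi}{2m}},\qquad 0\le j,l<m,\tag{2}$$
with $c_0=1$. The matrix $P$ is positive definite (Lemma 5). Let $\xi^+$ and $\xi^-$ be independent centered Gaussian vectors with
$$\operatorname{Cov}(\xi_j^\pm,\xi_l^\pm)=(\pm1)^{j+l}\,g(\pm\pi)^{(j+l+1)/(2m)-1}P_{jl}.$$

**Theorem 1** *Under the assumptions above, the following hold as $n\to\infty$.*

*(i) If $Z$ contains no critical order and $m\le2k$, then*
$$R_Q^*(n)\sim A(k,m)\,\Gamma^r\sigma^{4r}n^{-2r},\qquad \Gamma=\frac1{2\pi}\int_{-\pi}^{\pi}g^{-2}.$$

*(ii) If $Z$ contains a critical order, let $a\ge0$ be the least integer such that $k+a$ or $k-1-a$ lies in $Z$. Put $\rho=\frac{2(m-k+a)+1}{2m}$ and*
$$q(f)=\operatorname{Var}\Big(f^{(k+a)}(\pi)\xi^+_{k-1-a}-f^{(k+a)}(-\pi)\xi^-_{k-1-a}\ \Big|\ \xi^+_l=\xi^-_l\text{ for all }l\notin Z\Big).\tag{3}$$
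*Then $\Lambda=\sup_{\mathcal F}q$ is positive and finite, and*
$$R_Q^*(n)\sim4\Lambda\,\frac{(1-\rho)^{1-\rho}}{(2-\rho)^{2-\rho}}\Big(\frac{2\pi\sigma^2}{n}\Big)^{\rho}.$$

*(iii) If $Z$ contains no critical order and $m>2k$, then*
$$R_Q^*(n)\sim R^*(n)\sim\frac{8\pi\sigma^2}{n}\,\sup_{\mathcal F}\int_{-\pi}^{\pi}\frac{(f^{(2k)})^2}{g}.$$

*In each case $R^*_Q(n)$ is attained asymptotically by an explicit quadratic function of a smoothing spline, and $\liminf R^*(n)/R_Q^*(n)\ge4/5$.*

We add four comments. First, the risk formula of Donoho and Nussbaum is case (i) with $Z=\emptyset$, $S=0$ and $g=1$. Their conditions of order below $2k-m$ turn out to be superfluous. Among designs with $\int g=2\pi$, Jensen's inequality shows that the uniform one is best in case (i).

Second, each of their other conditions is indispensable, because $\rho<2r$ whenever $m\le2k$. Take $k=1$, $m=2$, $g=1$, $S=0$, and drop only the condition $f'(\pi)=f'(-\pi)$. Then $q(f)=(\Delta_1f)^2/\sqrt2$ and $\Lambda=\sqrt2\,\pi$. The risk rises from order $n^{-8/9}$ to
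$$4\pi(4/5)^{5/4}(2\pi\sigma^2/n)^{3/4}.$$

Third, with no boundary conditions at all, as for the ball $\int f^2+J(f)\le1$, we have $\rho=(2m-2k+1)/2m$ and
$$q(f)=P_{k-1,k-1}\big[g(\pi)^{-\rho}f^{(k)}(\pi)^2+g(-\pi)^{-\rho}f^{(k)}(-\pi)^2\big].$$
The rate $n^{-1}$ is then out of reach however large $m$ is. In general $q$ depends on two point evaluations, so $\Lambda$ is the largest eigenvalue of a $2\times2$ matrix.

Fourth, in cases (i) and (ii) we determine $R^*(n)$ only to within the factor $5/4$.

Later work on rates slower than $n^{-1}$ has largely stayed with diagonal sequence models. See Fan (1991), Efromovich and Low (1996), Klemelä (2006), Cai and Low (2005, 2006), and Butucea and Méziani (2009). For regression with a general design, Huang and Fan (1999) obtain rates for local polynomial estimates. Efromovich and Samarov (2000) obtain efficient estimates in the smooth case; part (iii) is of that classical kind and is included to complete the list. Trouble at the endpoints is familiar in bandwidth selection, and Cheng (1997) constructs boundary-corrected estimates for densities. To our knowledge, the constant in (i) for nonuniform designs, part (ii), and the dividing line between them are new.

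Several tools are borrowed. The weights in case (i) are those of Donoho and Nussbaum. Smoothing splines are minimax among linear estimates of linear functionals (Li, 1982). The lower bounds use the hardest one-dimensional subproblems of Ibragimov and Has'minskii (1984) and Donoho (1994). The last section compares our results with optimal recovery. All lemmas are proved in the appendix.

## 2 Quadratic Forms in a Smoothing Spline

Write $d=m-k$, $b=\epsilon^{1/m}$, $Du=u^{(k)}$ and $\mu(u)=\sum\sigma_i^{-2}u(t_i)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[-\pi,\pi]$. For fixed $\lambda>0$ put
$$\|u\|_\lambda^2=\mu(u^2)+\lambda J(u).$$
Constants $C$ depend neither on $n$ nor on $f\in\mathcal F$. The first lemma is a standard comparison in spline theory; compare Cox (1984).

**Lemma 1** *Uniformly in $u\in H^m$,*
$$\Big|\mu(u^2)-\epsilon^{-2}\int gu^2\Big|\le o(1)\big(\epsilon^{-2}\|u\|^2+J(u)\big).\tag{4}$$
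*Hence $\|u\|_\lambda^2=(1+o(1))(\epsilon^{-2}\int gu^2+\lambda J(u))$. For large $n$,*
$$\|u^{(l)}\|\le Cb^{m-l}\|u\|_\lambda\quad(l\le m),\qquad \sup|u^{(l)}|\le Cb^{m-l-1/2}\|u\|_\lambda\quad(l<m).\tag{5}$$

Let $\hat f$ minimize $\sum\sigma_i^{-2}(v_i-u(t_i))^2+\lambda J(u)$ over $u\in V$. It is linear in the data. Let $\ell$ be a continuous linear functional on $V$, and let $u$ be its representer for the inner product of $\|\cdot\|_\lambda$, so that its dual norm is $\|\ell\|_\lambda^*=\|u\|_\lambda$. The normal equations give $\ell(\hat f)=\sum\sigma_i^{-2}u(t_i)v_i$. Therefore
$$\operatorname{Var}\ell(\hat f)=\mu(u^2),\qquad E\ell(\hat f)-\ell(f)=-\lambda\langle u^{(m)},f^{(m)}\rangle.\tag{6}$$
On $\mathcal F$, the root mean square of $\ell(\hat f-f)$ is thus at most $\max(1,\sqrt\lambda)\|\ell\|_\lambda^*$.

The centered Gaussian function $\zeta=\hat f-E\hat f$ has a law free of $f$. By (6) and Lemma 1, uniformly in $\psi\in L_2$,
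$$\operatorname{Var}\langle\psi,\zeta\rangle\le(1+o(1))\epsilon^2\int\psi^2/g,\qquad \operatorname{Var}\langle\psi,D\zeta\rangle\le Cb^{2d}\|\psi\|^2.\tag{7}$$

For a symmetric operator $0\le W\le1$ of finite rank on $L_2$, define
$$T_W=\langle WD\hat f,D\hat f\rangle-E\langle WD\zeta,D\zeta\rangle,\qquad U_W=\langle WD\zeta,D\zeta\rangle-E\langle WD\zeta,D\zeta\rangle.$$
The estimate $T_W$ belongs to $\mathcal Q_n$. From here on, $O$ and $o$ terms in identities between random variables are meant in root mean square.

**Lemma 2** *Uniformly in $f\in\mathcal F$ and in $W$,*
$$T_W-Q(f)=-\langle(1-W)Df,Df\rangle+2\langle WDf,D(\hat f-f)\rangle+U_W+O(b^{2d}).\tag{8}$$
*Moreover $EU_W^2\le Cb^{4d}\operatorname{rank}W$.*

In case (i) the first and third terms of (8) decide the risk. In the other cases the second term does.

## 3 Minimax Weights in the Interior

Assume case (i), and take $\lambda=1$. Put
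$$\beta=\Big(\frac{8r\Gamma\epsilon^4}{2k+2m+1}\Big)^{r/2},\qquad N=\beta^{-1/(2d)}.$$
The risk claimed in the theorem equals $\beta^2/(4(1-r))$. We also have $bN\asymp N^{-1/(4m)}$ and $\beta\asymp\epsilon^2N^{2k+1/2}$. In particular $b^{2d}=o(\beta)$.

Let $(\varphi_j)_{j\in\mathbb Z}$ be the real orthonormal trigonometric basis, with $\varphi_{\pm j}$ of frequency $|j|$. Let $W$ multiply $\varphi_j$ by $W_j=(1-\beta|j|^{2d})_+$. Our estimate is
$$Q_0=\beta/2+T_W.$$
Set $w_j=j^{2k}W_j$, $G_0=\sum w_j^2$, $G_k=\sum j^{2k}w_j$ and $G_m=\sum j^{2m}w_j$. Approximating the sums by integrals gives $G_k\sim4dN^{4k+1}/((4k+1)(2k+2m+1))$ and
$$G_0\sim rG_k,\qquad \beta G_m\sim(1-r)G_k,\qquad 2\Gamma\epsilon^4G_0\sim\frac{r\beta^2}{4(1-r)}.\tag{9}$$

**Lemma 3** *Uniformly on $\mathcal F$, $\langle WDf,D(\hat f-f)\rangle=o(\beta)$. Also $EU_W^2\le(1+o(1))\,2\Gamma\epsilon^4G_0$.*

The orders $k,\dots,m-1$ are critical, so $Df$ is a periodic element of $H^d$. Parseval's identity then gives $0\le\langle(1-W)Df,Df\rangle\le\beta J(f)\le\beta$. By (8), (9) and Lemma 3,
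$$\sup_{\mathcal F}E(Q_0-Q(f))^2\le\frac{\beta^2}4+\frac{r\beta^2}{4(1-r)}+o(\beta^2)=\frac{(1+o(1))\beta^2}{4(1-r)}.$$

The matching lower bound uses a random function whose amplitude is nearly proportional to $1/g$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma 4** *For each $\kappa\in(0,1)$ there are centered Gaussian random functions $h=h_n$, smooth and periodic, with the following properties. Here $\Sigma$ is the covariance matrix of $(h(t_i)/\sigma_i)$.*

*(a) $J(h)+S(h)\to1-\kappa$ in mean.*

*(b) $EQ(h)\sim(1-\kappa)\beta/(1-r)$, and $Q(h)/EQ(h)\to1$ in probability.*

*(c) $\limsup\frac12\|\Sigma\|_{HS}^2\le4r/(1-r)$, and the largest eigenvalue of $\Sigma$ tends to $0$.*

Write an estimate in $\mathcal Q_n$ as $c+y^TMy$, where $y_i=v_i/\sigma_i$ and $M$ is symmetric. Its variance is at least $2\|M\|_{HS}^2$ at every $f$. Its bias is a constant plus the quadratic form
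$$B(f)=\sum M_{ij}\frac{f(t_i)f(t_j)}{\sigma_i\sigma_j}-Q(f).$$
Let $B_*$ be the supremum of the absolute bias on $\mathcal F$, which we may assume finite. Comparing $f$ with $0$ and using homogeneity, we get $|B(f)|\le2B_*(J(f)+S(f))$ on $V$. Substitute $h$ and take expectations. For large $n$,
$$EQ(h)\le2B_*+\operatorname{tr}M\Sigma\le\big(B_*^2+2\|M\|_{HS}^2\big)^{1/2}\big(4+\tfrac12\|\Sigma\|_{HS}^2\big)^{1/2}.$$
The maximal risk is at least $B_*^2+2\|M\|_{HS}^2$. By Lemma 4 it is therefore at least $((1-\kappa)^2-o(1))\beta^2/(4(1-r))$. Letting $\kappa\to0$ proves the formula in (i).

## 4 The Half-Line Model

Assume case (ii). For $f,u\in V$, integrate $\langle Df,Du\rangle$ by parts $a+1$ times. By the choice of $a$, the first $a$ boundary terms vanish. This leaves
$$(-1)^a\langle Df,Du\rangle=\big[f^{(k+a)}u^{(k-1-a)}\big]_{-\pi}^{\pi}-\langle f^{(k+a+1)},u^{(k-1-a)}\rangle.\tag{10}$$
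Regard the right side as a functional of $u$. By (5), the boundary term has dual norm $O(b^{d+a+1/2})=O(\epsilon^\rho)$, and the integral is smaller by a factor $b^{1/2}$. Magnifying a neighborhood of width $b$ of each endpoint leads to a problem on a half-line.

**Lemma 5** *The matrix $P$ is positive definite. Among $U\in H^m(-\infty,0)$ with $(U(0),\dots,U^{(m-1)}(0))^T=x$, the minimum of $\int_{-\infty}^0\big(U^2+(U^{(m)})^2\big)$ equals $x^TP^{-1}x$.*

The diagonal entries of $P$ are the squares of the sharp constants of Kalyabin (2004). We need the whole matrix, and we verify it by the Riccati argument of linear-quadratic control. The next lemma transfers it to the sampled problem.

**Lemma 6** *Let $f_n\in V$ be bounded in $H^m$ and converge to $f_\infty$ in $C^{m-1}$. Let $u_n$ be the representer of $\ell_n(u)=2\epsilon^{-\rho}\langle Df_n,Du\rangle$ for $\|\cdot\|_\lambda$. With $\Phi=4q(f_\infty)\lambda^{\rho-1}$,*
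$$\|u_n\|_\lambda^2\to\Phi,\qquad\mu(u_n^2)\to\rho\Phi,\qquad\lambda J(u_n)\to(1-\rho)\Phi.\tag{11}$$

We also need a compactness property of the class, valid in all three cases.

**Lemma 7** *Each $f\in\mathcal F$ differs by a polynomial of degree less than $k$ from an element of a fixed $H^m$-bounded subset of $\mathcal F$.*

It follows that $\Lambda<\infty$. To see that $\Lambda>0$, suppose first that $k-1-a\in Z$. Then $q(f)>0$ whenever $f^{(k+a)}(\pi)\ne0$. Otherwise $k+a\in Z$, and $q(f)>0$ whenever $\Delta_{k+a}f\neq0$.

## 5 Minimax Estimation at the Boundary

Divide $[-\pi,\pi]$ into $\lceil b^{-1+1/(8d)}\rceil$ equal cells. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree less than $d$ on each cell. In cases (ii) and (iii) our estimate is $T_\Pi$.

Taylor's formula gives $\|(1-\Pi)Df\|\le Cb^{d-1/8}$ on $\mathcal F$. So the first term of (8) is $O(b^{2d-1/4})$. By (5) and (6), removing $\Pi$ from the second term costs $O(b^{2d-1/8})$. By Lemma 2 the third term is $O(b^{2d-1/2+1/(16d)})$. Hence, uniformly on $\mathcal F$,
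$$T_\Pi-Q(f)=2\langle Df,D(\hat f-f)\rangle+o(b^{2d-1/2}).\tag{12}$$

**Upper bound in case (ii).** Since $a\le d-1$, the remainder in (12) is $o(\epsilon^\rho)$. Choose
$$\lambda=\frac{2-\rho}{1-\rho}.$$
Consider any sequence $f_n\in\mathcal F$. By (6), the mean square of the leading term in (12) depends on $f_n$ only through $Df_n$. By Lemma 7 we may therefore assume that $f_n$ is bounded in $H^m$. Passing to a subsequence, we may assume that it converges to some $f_\infty$ weakly in $H^m$ and strongly in $C^{m-1}$.

Put $p=J(f_\infty)+S(f_\infty)$. Then $p\le1$ and $q(f_\infty)\le p\Lambda$. Since $S(f_n)\to S(f_\infty)$,
$$J(f_n-f_\infty)=J(f_n)-J(f_\infty)+o(1)\le1-p+o(1).$$
In words, whatever part of the constraint is spent on making $q$ large is no longer available for creating bias.

The representers $u_n$ of Lemma 6 are bounded in $\|\cdot\|_\lambda$. By (5) they tend weakly to $0$ in $H^m$, so $\langle u_n^{(m)},f_\infty^{(m)}\rangle\to0$. Now (6), (11) and (12) give
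$$\begin{aligned}\limsup\epsilon^{-2\rho}E(T_\Pi-Q(f_n))^2&\le\Phi\,[\rho+(1-\rho)\lambda(1-p)]\\&\le4\Lambda\lambda^{\rho-1}\,p\,[2-(2-\rho)p]\\&\le\frac{4\Lambda\lambda^{\rho-1}}{2-\rho}.\end{aligned}$$
The last expression is the constant in (ii). The estimate depends on neither $S$ nor $g$.

**Lower bound in case (ii).** Put $p_*=1/(2-\rho)$, so that $1-p_*=1/\lambda$. Given $\kappa\in(0,1)$, choose $f_0\in V$ with
$$J(f_0)+S(f_0)=(1-\kappa)p_*,\qquad q(f_0)\ge(1-\kappa)^2p_*\Lambda.$$
Apply Lemma 6 with $f_n=f_0$, and set $h=u_n/(\lambda J(u_n))^{1/2}$. Then $J(h)=1-p_*$ and $\|h\|_\lambda$ is bounded. So $h\to0$ weakly in $H^m$ and strongly in $C^{m-1}$. For large $n$, the segment $\{f_0+sh:|s|\le1\}$ therefore lies in $\mathcal F$.

Put $L=2\langle Df_0,Dh\rangle$ and $\tau^2=\mu(h^2)$. We have $1+\tau^2=\|h\|_\lambda^2$, and $h$ is proportional to the representer of $\ell_n$. Consequently
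$$\frac{L^2}{1+\tau^2}=\epsilon^{2\rho}\|u_n\|_\lambda^2\ge\big((1-\kappa)^2-o(1)\big)\frac{4\Lambda\lambda^{\rho-1}}{2-\rho}\,\epsilon^{2\rho}.\tag{13}$$

Let $s=\pm1$ with equal probabilities, let $f=f_0+sh$, and put $y_i=(v_i-f_0(t_i))/\sigma_i$. Then $Q(f)$ is a constant plus $sL$. The law of $(s,y)$ is invariant under a joint change of sign, so the even and odd parts of the estimation error are orthogonal.

The odd part of a quadratic estimate is a linear form $\sum\alpha_iy_i$. Its average risk is thus at least
$$\Big(\sum\alpha_ih(t_i)/\sigma_i-L\Big)^2+\sum\alpha_i^2\ \ge\ \frac{L^2}{1+\tau^2}.$$
With (13), letting $\kappa\to0$ proves the formula in (ii).

**Upper bound in case (iii).** Here $2d\ge m+1$, so the remainder in (12) is $o(\epsilon)$. In $k$ integrations by parts all boundary terms vanish, giving $\langle Df,Du\rangle=(-1)^k\langle f^{(2k)},u\rangle$ on $V$. Take $\lambda=1$. By (6) and Lemma 1, the leading term of (12) has mean square at most $(4+o(1))\epsilon^2\int(f^{(2k)})^2/g$. This is the upper bound in (iii).

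## 6 Optimality Among All Estimates

Let $\nu(\tau)$ be the minimax mean squared error for the mean of a unit-variance normal observation, when the mean lies in $[-\tau,\tau]$. We use the known facts
$$\nu(\tau)\ge\frac45\cdot\frac{\tau^2}{1+\tau^2},\qquad\lim_{\tau\to\infty}\nu(\tau)=1;\tag{14}$$
see Donoho, Liu and MacGibbon (1990).

Suppose that $\mathcal F$ contains a segment $f_0+sh$, $|s|\le1$, and define $L$ and $\tau$ as in Section 5. On the segment there is a sufficient statistic distributed as $N(s\tau,1)$, and $Q(f_0+sh)=Q(f_0)+sL+s^2Q(h)$. Hence
$$R^*(n)^{1/2}\ge|L|\,\nu(\tau)^{1/2}/\tau-Q(h).\tag{15}$$

In case (ii), use the segment already constructed. By (5), $Q(h)=O(b^{2d})=o(\epsilon^\rho)$. Then (13), (14) and (15) give the factor $4/5$.

In case (iii), take $f_0\in V$ with $J(f_0)+S(f_0)<1$. Take $h=M\epsilon\psi$, where $M>0$ and $\psi\ne0$ is smooth and periodic. Then
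$$\tau^2\to M^2\int g\psi^2,\qquad |L|=2M\epsilon\,|\langle f_0^{(2k)},\psi\rangle|,\qquad Q(h)=O(\epsilon^2).$$
In (15), let $n\to\infty$, then $M\to\infty$, and then $\psi\to f_0^{(2k)}/g$ in $L_2$. Taking the supremum over $f_0$ completes the proof of (iii).

In case (i), take $h$ from Lemma 4 and let $f=\sqrt s\,h$, with $0\le s\le1$. The marginal law of $(v_i/\sigma_i)$ is $N(0,I+s\Sigma)$. Pass to a subsequence along which $\frac12\|\Sigma\|_{HS}^2\to\delta^2\le4r/(1-r)$.

Let $\gamma_i$ be the eigenvalues of $\Sigma$ and $y_i$ the coordinates of $(v_i/\sigma_i)$ in an orthonormal eigenbasis. Since $\max\gamma_i\to0$, under $s=0$ the log likelihood ratio is
$$\frac s2\sum\gamma_i(y_i^2-1)-\frac{s^2\delta^2}2+o_P(1),$$
and $\frac12\sum\gamma_i(y_i^2-1)$ converges in law to $N(0,\delta^2)$. So these experiments converge to $\{N(s\delta,1):0\le s\le1\}$.

By Le Cam's (1986) asymptotic minimax theorem, the lower limit of the minimax risks for estimating $s$ is at least the minimax risk in the limit experiment. By (14), that risk is at least
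$$\frac45\cdot\frac1{4+\delta^2}\ge\frac45\cdot\frac{1-r}4.$$

Given any estimate $\hat Q$, let $\hat s$ be $\hat Q/EQ(h)$ truncated to $[0,1]$. With probability tending to one, $h\in\mathcal F$ and $Q(h)/EQ(h)=1+o(1)$. On that event,
$$|\hat s-s|\le|\hat Q-Q(\sqrt s\,h)|/EQ(h)+o(1),$$
and off it $|\hat s-s|\le1$. Therefore
$$R^*(n)\ge\Big(\frac45-o(1)\Big)\frac{1-r}4\,(EQ(h))^2=\Big(\frac45-o(1)\Big)\frac{(1-\kappa)^2\beta^2}{4(1-r)}.$$
Letting $\kappa\to0$ completes the proof of Theorem 1.

## 7 Comparison: Deterministic Noise

Suppose that $f$ is observed with a deterministic error of $L_2$ norm at most $\epsilon$. The best possible worst-case error for $Q$ is then of the order of
$$\Omega(\epsilon)=\sup\{|Q(f_1)-Q(f_2)|:f_1,f_2\in\mathcal F,\ \|f_1-f_2\|\le\epsilon\}.$$
Donoho and Nussbaum observed that, for quadratic functionals, random noise can be much more harmful than deterministic noise. Theorem 1 shows that this depends on the boundary conditions.

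Write $Q(f_1)-Q(f_2)=\langle D(f_1+f_2),Du\rangle$ with $u=f_1-f_2$, and note that $\|u\|_\lambda\le C$. In case (i), $d$ integrations by parts and (5) give $\Omega(\epsilon)=O(b^{2d})=o(R^*(n)^{1/2})$, in agreement with their observation.

In case (ii), (10) gives $\Omega(\epsilon)=O(\epsilon^\rho)$. The pair $f_0\pm ch$ from Section 5, with $c$ a small constant, attains this order. So once a single critical condition is dropped,
$$R^*(n)^{1/2}\asymp\Omega(\epsilon),$$
just as for linear functionals.

## 8 Appendix: Proofs

### 8.1 Proof of Lemma 1

Put $\mathcal E^2=\|u\|^2+b^{2m}J(u)$. Apply the Sobolev inequalities on equal subintervals of length comparable to $b$, and rescale. This gives $b^l\|u^{(l)}\|\le C\mathcal E$ for $l\le m$, and $b^{l+1/2}\sup|u^{(l)}|\le C\mathcal E$ for $l<m$.

The discrepancy in (1) is $o(b)$, so integration by parts yields
$$\Big|\epsilon^2\mu(u^2)-\int gu^2\Big|\le o(b)\big(u(\pi)^2+2\|u\|\|u'\|\big)\le o(1)\,\mathcal E^2.$$
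Since $b^{2m}=\epsilon^2$, this is (4). As $g$ is bounded below, it follows that $\mathcal E\le Cb^m\|u\|_\lambda$, and (5) follows.

### 8.2 Proof of Lemma 2

Let $e=E\hat f-f$. By (6), $|\ell(e)|\le\sqrt\lambda\,\|\ell\|_\lambda^*$ for every $\ell$. Thus $\|e\|_\lambda\le\sqrt\lambda$, and $\|De\|\le Cb^d$ by (5).

Expand $T_W$ using $\hat f=f+e+\zeta$. The terms not displayed in (8) are $\langle WDe,De\rangle$ and $2\langle WDe,D\zeta\rangle$. Both are $O(b^{2d})$, the second by (7).

Finally, $EU_W^2$ is twice the sum of the squared eigenvalues of the covariance of $W^{1/2}D\zeta$. At most $\operatorname{rank}W$ of these are nonzero, and each is at most $Cb^{2d}$ by (7).

### 8.3 Proof of Lemma 3

In case (i), every $l\in Z$ satisfies $l<2k-m$, that is, $k-1-l\ge d$. For a trigonometric polynomial $\varphi$ and $u\in V$,
$$\langle\varphi,Du\rangle=(-1)^k\langle\varphi^{(k)},u\rangle+\sum_{l\in Z}(-1)^{k-1-l}\varphi^{(k-1-l)}(\pi)\,\Delta_lu.\tag{16}$$

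Take $\varphi=WDf$. It has degree at most $N$, and $\|\varphi^{(d)}\|\le1$. Since $k\ge d$, we get $\|\varphi^{(k)}\|\le N^{k-d}$. By Cauchy–Schwarz on the Fourier coefficients, $|\varphi^{(k-1-l)}(\pi)|\le CN^{k-d-l-1/2}$. By (5), the functional (16) has dual norm at most
$$CN^{-2d}\Big[(bN)^m+\sum_{l\in Z}(bN)^{m-l-1/2}\Big]=o(\beta).$$
With (6) this proves the first assertion.

Next, $U_W=|X|^2-E|X|^2$ for the Gaussian vector with coordinates $X_j=W_j^{1/2}\langle\varphi_j,D\zeta\rangle$. So $EU_W^2=2\|\operatorname{Cov}X\|_{HS}^2$. Split $X=X'+X''$ according to the integral and the sum in (16). By (5) and (6),
$$\|\operatorname{Cov}X''\|_{HS}\le E|X''|^2\le C\epsilon^2N^{2k}\sum_{l\in Z}(bN)^{-2l-1}\le C\epsilon^2N^{2k+(2m-1)/(4m)}=o(\beta).$$

Put $\psi_j=W_j^{1/2}\varphi_j^{(k)}$. Then $\sum\psi_j(s)\psi_j(t)=K(s-t)$, where
$$K(t)=\frac1{2\pi}\sum w_j\cos jt,\qquad\|K\|^2=\frac{G_0}{2\pi}.$$
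By (7), $\operatorname{Cov}X'$ is at most $(1+o(1))\epsilon^2$ times the Gram matrix $(\int\psi_j\psi_l/g)$, in the positive semidefinite order. The squared Hilbert–Schmidt norm of this Gram matrix is
$$\iint\frac{K(s-t)^2}{g(s)g(t)}\,ds\,dt\le\iint K(s-t)^2\,\frac{g(s)^{-2}+g(t)^{-2}}2\,ds\,dt=\Gamma G_0.$$

For every $\kappa>0$ we have $\operatorname{Cov}X\le(1+\kappa)\operatorname{Cov}X'+(1+\kappa^{-1})\operatorname{Cov}X''$. The Hilbert–Schmidt norm is monotone on positive semidefinite matrices, and $\epsilon^4G_0\asymp\beta^2$. Letting $n\to\infty$ and then $\kappa\to0$ proves the second assertion.

### 8.4 Proof of Lemma 4

For a smooth periodic $\psi$, put $A_2=\frac1{2\pi}\int\psi^2$ and $A_4=\frac1{2\pi}\int g^2\psi^4$. Both tend to $\Gamma$ as $\psi\to1/g$ in $L_4$. So we can fix $\psi$ with $(1-\kappa)^2\Gamma A_4\le A_2^2$. With $\eta_j$ i.i.d. $N(0,1)$, define
$$Y=\sum\eta_j\sqrt{w_j}\,\varphi_j,\qquad h=\sqrt\theta\,\psi Y,\qquad\theta=\frac{1-\kappa}{A_2G_m}.$$

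The process $Y$ is stationary, and $E\|Y^{(l)}\|^2=\sum j^{2l}w_j\asymp N^{2l+2k+1}$. Leibniz's rule gives
$$E\|h^{(l)}\|^2\sim\theta A_2\sum j^{2l}w_j,\qquad l\le m.$$
Thus $EJ(h)\to1-\kappa$, and by (9), $EQ(h)\sim(1-\kappa)\beta/(1-r)$. Also
$$ES(h)\le C\,E\big(\|h\|_{H^{m-1}}\|h\|_{H^m}\big)=O(1/N).$$

We have $\theta\max w_j=O(N^{-2m-1})$. So the quadratic form $\|h^{(l)}\|^2$ in $(\eta_j)$ has largest eigenvalue $O(N^{2l-2m-1})$, while its trace is of order $N^{2l-2m}$. Its variance divided by its squared mean is therefore $O(1/N)$. This proves (a) and (b).

By (4), the form $\mu(h^2)$ in $(\eta_j)$ has largest eigenvalue $O(\epsilon^{-2}N^{-2m-1})=O(N^{-1/2})$. Its nonzero eigenvalues are those of $\Sigma$. Finally, viewing $\mu$ as a measure,
$$\|\Sigma\|_{HS}^2=\theta^2\iint\psi(s)^2\psi(t)^2K(s-t)^2\,\mu(ds)\,\mu(dt).$$
For each $s$, the function $u(t)=\psi(t)K(s-t)$ satisfies $\epsilon^{-2}\|u\|^2+J(u)\le C\epsilon^{-2}G_0$. The total mass of $\mu$ is $O(\epsilon^{-2})$. Applying (4) in each variable in turn, we obtain
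$$\|\Sigma\|_{HS}^2=\theta^2\epsilon^{-4}\Big[\iint(g\psi^2)(s)\,(g\psi^2)(t)\,K(s-t)^2\,ds\,dt+o(G_0)\Big]\le\theta^2\epsilon^{-4}(A_4+o(1))G_0.$$
By (9), half of the right side tends to
$$(1-\kappa)^2\,\frac{\Gamma A_4}{A_2^2}\cdot\frac{4r}{1-r}\le\frac{4r}{1-r}.$$
This proves (c).

### 8.5 Proof of Lemma 5

For $0<x<1$ we have $\pi/\sin\pi x=\int_0^\infty t^{x-1}(1+t)^{-1}dt$. Hence $P$ is the Gram matrix of the linearly independent functions $c_jt^{(j+1/2)/(2m)}$ for the measure $dt/(\pi t(1+t))$. So it is positive definite.

Put $P_{mj}=P_{jm}=0$, consistently with $c_m=0$. The identity $\cot x+\cot y=\sin(x+y)/(\sin x\sin y)$ gives
$$P_{j+1,l}+P_{j,l+1}=P_{j0}P_{l0},\qquad(j,l)\ne(m-1,m-1).$$
Also $P_{m-1,0}=c_{m-1}=1$, since $\cot x\cot(\pi/2-x)=1$.

Let $e_0,\dots,e_{m-1}$ be the coordinate vectors, write $e=e_{m-1}$, and let $A$ be the shift $(Ax)_j=x_{j+1}$, with $x_m=0$. The identities above say that $AP+PA^T+ee^T=Pe_0e_0^TP$. Equivalently, with $H=P^{-1}$,
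$$HA+A^TH+Hee^TH=e_0e_0^T.$$
The vector $X=(U,\dots,U^{(m-1)})^T$ obeys $X'=AX+eU^{(m)}$. Therefore
$$(X^THX)'=U^2+(U^{(m)})^2-(U^{(m)}-e^THX)^2.$$

For $U\in H^m(-\infty,0)$, the vector $X$ vanishes at $-\infty$, and integration gives the lower bound $x^THx$. Now let $U$ solve the linear equation $U^{(m)}=e^THX$ with $X(0)=x$. Since $H$ is positive definite, the same identity gives $\int_t^0(U^2+(U^{(m)})^2)\le x^THx$ for all $t<0$. So $U\in H^m(-\infty,0)$, and it attains the bound.

### 8.6 Proof of Lemma 6

For $u\in V$ define the scaled boundary data $x_j^\pm(u)=b^{j+1/2-m}u^{(j)}(\pm\pi)$, $0\le j<m$. The vector $x(u)$ ranges over the subspace
$$\mathcal X=\{x:x_l^+=x_l^-\text{ for }l\notin Z\}.$$
By (5), these coordinates have bounded dual norms. Let $j=k-1-a$. By (10), $\ell_n$ differs by $o(1)$ in dual norm from $\ell(x(u))$, where
$$\ell(x)=2(-1)^a\big[f_\infty^{(k+a)}(\pi)\,x_j^+-f_\infty^{(k+a)}(-\pi)\,x_j^-\big].$$

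Let $\mathcal E_\lambda(x)$ be the sum, over the two signs, of the minima of $\int\big(g(\pm\pi)U^2+\lambda(U^{(m)})^2\big)$ subject to boundary data $x^\pm$ at $0$. The half-line is $(-\infty,0)$ for the sign $+$ and $(0,\infty)$ for the sign $-$. By Lemma 5, dilation and reflection, $\mathcal E_\lambda$ is the quadratic form of the inverse covariance of the vector $\big(\lambda^{-(l+1/2)/(2m)}\xi_l^\pm\big)$. Conditioning a Gaussian vector on a subspace restricts this form to the subspace. Since $(2j+1)/2m=1-\rho$, we conclude that
$$\sup_{x\in\mathcal X\setminus\{0\}}\ell(x)^2/\mathcal E_\lambda(x)=4q(f_\infty)\lambda^{\rho-1}.\tag{17}$$

Fix $\kappa\in(0,1)$. Choose smooth cutoffs $0\le\chi_\pm\le1$ with disjoint supports, equal to $1$ near $\pm\pi$, and supported where $g\ge(1-\kappa)g(\pm\pi)$. By (5),
$$\|(\chi_\pm u)^{(m)}-\chi_\pm u^{(m)}\|\le C_\kappa\,b\,\|u\|_\lambda.$$
The functions $s\mapsto b^{1/2-m}(\chi_\pm u)(\pm\pi+bs)$, extended by zero, are admissible in the half-line problems. With Lemma 1 this gives, uniformly in $u\in V$,
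$$(1-\kappa)\,\mathcal E_\lambda(x(u))\le(1+o(1))\|u\|_\lambda^2.$$

Conversely, fix $x\in\mathcal X$ with half-line minimizers $U_\pm$, and put
$$u(t)=b^{m-1/2}\sum_\pm\chi_\pm(t)\,U_\pm\big((t\mp\pi)/b\big).$$
Then $u\in V$ and $x(u)=x$. By Lemma 1, dominated convergence and the continuity of $g$ at $\pm\pi$, we have $\|u\|_\lambda^2\to\mathcal E_\lambda(x)$.

These two facts and (17) show that, for every $\lambda>0$,
$$\Phi_n(\lambda):=(\|\ell_n\|_\lambda^*)^2\to\Phi(\lambda):=4q(f_\infty)\lambda^{\rho-1}.$$
This is the first limit in (11).

For the other two, note that
$$\Phi_n(\lambda)=\sup_{u\in V}\{2\ell_n(u)-\mu(u^2)-\lambda J(u)\},$$
and the supremum is attained at $u_n$. Hence $\Phi_n(\lambda')\ge\Phi_n(\lambda)-(\lambda'-\lambda)J(u_n)$ for all $\lambda'>0$. Let $n\to\infty$, and then let $\lambda'\to\lambda$ from each side. We get $J(u_n)\to-\Phi'(\lambda)=(1-\rho)\Phi(\lambda)/\lambda$. The limit of $\mu(u_n^2)$ follows by subtraction.

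### 8.7 Proof of Lemma 7

Let $V_0$ be the null space of $J+S$ in $V$, and let $V_1$ be its orthogonal complement in $V$ for the $H^m$ inner product. Adding an element of $V_0$ does not change $J+S$.

The set $\mathcal F\cap V_1$ is bounded in $H^m$. If it were not, there would be $f_n\in V_1$ of unit $H^m$ norm with $J(f_n)+S(f_n)\to0$. A subsequence would converge in $C^{m-1}$, and then in $H^m$ because $J(f_n)\to0$. Its limit would be a nonzero element of $V_0\cap V_1$, which is impossible.

The subspace $V_0$ lies in $\mathcal F$, where $Q$ is bounded. So $Q$ vanishes on $V_0$, and $V_0$ consists of polynomials of degree less than $k$. This proves the lemma.

The boundedness of $\mathcal F\cap V_1$ did not use the assumption on $Q$. If that assumption fails, some $f\in V_0$ must therefore have $Q(f)>0$. The functions $sf$ and $(s+1)f$ then lie in $\mathcal F$ and are equally hard to distinguish for every $s$, while their values of $Q$ differ by $(2s+1)Q(f)$. The minimax risk is thus infinite, as stated in Section 1.
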